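# On the sample capacity of subdifferential chain rules for factorization models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many generic samples a factorization model of fixed latent dimension $d$ can carry before the equality-type Clarke chain rule fails at some point. For a factorization machine with at least $2d+2$ features, the answer is exactly $\binom{d+2}{2}-1$, however many features there are. Spurious local minima first appear at the same threshold. For matrix factorization of any depth under linear measurements, the answer is exactly the codimension of the set of factors with zero product. For tensor CP factorization we determine the answer asymptotically. We also show that every multiaffine model carries any $d$ linearly independent samples, which covers neural factorization machines.

**Keywords:** nonsmooth analysis, subdifferential chain rule, local surjection property, matrix factorization, factorization machine, tensors, generic data

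**Mathematics Subject Classification (2020):** 15A23, 49J52, 49J53, 90C26

## 1 Introduction

Backpropagation through a nonsmooth loss multiplies a subgradient of the loss by the Jacobian of the model. This product need not be a subgradient of the training objective unless the subdifferential chain rule holds with equality.

For two-layer ReLU networks, Tian and So [15] characterized this equality by a condition on the data. Guan and So [7] turned to multilinear models and obtained it from overparameterization. Their conditions are $d\ge m+n+\min\{m,n\}$ for an $m\times n$ matrix factorization (MF) and $d\ge 2n-1$ for a factorization machine (FM) with $n$ features. These models, however, are used with $d\ll n$, and the loss sees the factorized matrix only through $N$ samples. We therefore ask the following question.

*For a given latent dimension, how many generic samples can a model carry while the chain rule holds at every point and for every locally Lipschitz loss?*

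We call this number the *sample capacity*. Our results are as follows.

| Model | Sample capacity | Theorem |
|---|---|---|
| MF of any depth | codimension of $\{W_k\cdots W_1=0\}$ | 3.6 |
| Two-factor MF of size $n\times n$, $d\le 2n$ | $dn-\lfloor d^2/4\rfloor$ | 3.6 |
| FM with $n\ge 2d+2$ features | $\binom{d+2}{2}-1$ | 3.7 |
| CP of order $k$ and size $n\times\cdots\times n$, $d=o(n^{k-1})$ | $(1-o(1))\,dn$ | 3.12 |

The two prototypes of [7] thus behave very differently. For $n=1000$ and $d=16$, an MF carries $15936$ samples and an FM carries $152$. The MF is limited by the dimension of a single fiber, whereas the FM meets a sign obstruction much earlier. In each case the failure beyond the capacity already occurs for a sum of piecewise linear per-sample losses.

Section 2 fixes the terminology. Section 3 treats MF, FM, tensors and neural models in turn, with comparisons to earlier work. Section 4 lists what remains open.

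## 2 Notation and preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $e_j$ for the standard basis vectors and $\mathbf 1$ for the all-one vector. The matrix $\operatorname{off}(G)$ is $G$ with its diagonal set to zero. For a subspace $K\subseteq\mathbb R^n$, the space of symmetric matrices with range in $K$ is $\operatorname{Sym}(K)$.

All mappings $\mathcal F,\mathcal H$ are polynomial, and $J_{\mathcal F}$ is the Jacobian. The *fiber* of a point $p$ is $\mathcal F^{-1}(\mathcal F(p))$. The point is *regular* if $J_{\mathcal F}(p)$ is onto. "Almost every" refers to Lebesgue measure. We use the fact that a semialgebraic set is a finite union of smooth manifolds [4].

### 2.2 Generalized differentiation theory

Let $\mathcal F$ take values in $\mathbb R^N$, and let $\ell:\mathbb R^N\to\mathbb R$ be locally Lipschitz. The *chain rule* at $p$ is the equality of Clarke subdifferentials
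$$\partial_C(\ell\circ\mathcal F)(p)=J_{\mathcal F}(p)^{\mathsf T}\,\partial_C\ell(\mathcal F(p)).\tag{1}$$
We call a loss *elementary* if it has the form $\ell(z)=\sum_i\beta_i|z_i-b_i|$ with real $\beta_i,b_i$.

The mapping $\mathcal F$ is *locally surjective* at $p$ if it maps every neighborhood of $p$ onto a neighborhood of $\mathcal F(p)$. This holds at regular points. The definition also gives:

$(\ast)$ *If $p$ is a limit of points of its own fiber at which $\mathcal F$ is locally surjective, then $\mathcal F$ is locally surjective at $p$.*

**Fact 2.1.** *Let $\mathcal F$ be locally surjective at $p$. Then (1) holds for every locally Lipschitz $\ell$* [6, Theorem 2.3.10]. *If $\ell$ is convex and $p$ is a local minimizer of $\ell\circ\mathcal F$, then $p$ is a global minimizer* [11, Observation 1].

Local surjectivity gives (1) for the limiting subdifferential too. The inclusion "$\subseteq$" is [14, Theorem 10.6]. Conversely, let $v_j\to v$ be Fréchet subgradients of $\ell$ at points $z_j\to\mathcal F(p)$, and choose preimages $p_j\to p$. Then $J_{\mathcal F}(p_j)^{\mathsf T}v_j$ is a Fréchet subgradient of $\ell\circ\mathcal F$ at $p_j$, and it converges to $J_{\mathcal F}(p)^{\mathsf T}v$.

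We also need a second-order open mapping theorem.

**Fact 2.2** ([1, Theorem 20.3]). *Let $J=J_{\mathcal F}(p)$ have rank $N-m$. Suppose that for every nonzero $\lambda\in\ker J^{\mathsf T}$, the Hessian of $\lambda^{\mathsf T}\mathcal F$ at $p$ is negative definite on some $m$-dimensional subspace of $\ker J$. Then $\mathcal F$ is locally surjective at $p$.*

### 2.3 Prototypical examples

The MF of depth $k\ge2$ and the CP factorization of order $k\ge 2$ are
$$\mathcal H_{\rm MF}(W_1,\dots,W_k)=W_k\cdots W_1,\qquad \mathcal H_{\rm CP}(p)=\sum_{r=1}^d p_{r,1}\otimes\cdots\otimes p_{r,k},$$
where $W_j\in\mathbb R^{d_j\times d_{j-1}}$ and $p_{r,i}\in\mathbb R^{n_i}$. For these models a sample is a linear measurement. A dataset of size $N$ is thus a linear map $\mathcal A$ into $\mathbb R^N$, and the vector of predictions is $\mathcal F=\mathcal A\circ\mathcal H$.

For the FM [13], taken homogeneous as in [7], a dataset is $X=(x_1,\dots,x_N)\in\mathbb R^{n\times N}$ and the parameter is $P\in\mathbb R^{d\times n}$. The predictions are
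$$\mathcal F_X(P)=\mathcal A_X(P^{\mathsf T}P),\qquad \mathcal A_X(G)=\big(\tfrac12x_i^{\mathsf T}\operatorname{off}(G)\,x_i\big)_{i\in[N]}.$$

**Definition 2.3.** The *sample capacity* of a model is the largest $N$ such that, for almost every dataset of size $N$, (1) holds at every point and for every locally Lipschitz loss.

A loss may ignore some samples, so all smaller $N$ have this property as well. Labels are part of the loss and are not assumed to be generic.

## 3 Local surjection property and sample capacity

### 3.1 A failure of the chain rule with three samples

**Example 3.1.** Consider an FM with $d=1$, $n=4$ and samples $e_1+e_2$, $e_3+e_4$, $\mathbf 1$. Its predictions are
$$z_1=p_1p_2,\qquad z_2=p_3p_4,\qquad z_3=z_1+z_2+(p_1+p_2)(p_3+p_4).$$
Near $p=\mathbf 1$, where $z=(1,1,6)$, we have $z_3\ge z_1+z_2+4\sqrt{z_1z_2}$. Hence the region $z_1>1$, $z_2>1$, $z_3<6$ is not reached.

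This is the only region in which $\ell(z)=|z_1-1|+|z_2-1|-|z_3-6|$ has gradient $(1,1,1)$. The Jacobian at $\mathbf 1$ maps $\mathbf 1$ to $(2,2,12)$. So the inner product with $\mathbf 1$ is at most $12$ on the left side of (1), and it attains $16$ on the right side.

To generalize the example, say that $\mathcal F$ is *blocked* at $p$ by $\lambda\ne0$ if, for every $\varepsilon>0$,
$$\lambda^{\mathsf T}(\mathcal F(q)-\mathcal F(p))\le\varepsilon\|\mathcal F(q)-\mathcal F(p)\|\quad\text{for all $q$ sufficiently near $p$.}$$

**Lemma 3.2.** *If $\mathcal F$ is blocked at $p$ by $\lambda$, then it is not locally surjective at $p$. If moreover no entry of $\lambda$ and no row of $J=J_{\mathcal F}(p)$ is zero, then (1) fails for an elementary loss.*

*Proof.* Put $b=\mathcal F(p)$. The points $b+t\lambda$ with $t>0$ are not reached near $p$, which proves the first claim.

If $\lambda$ has no zero entry, then $\operatorname{sign}(\mathcal F(q)-b)\ne\operatorname{sign}(\lambda)$ near $p$. Choose $u$ such that $Ju$ has no zero entry, and set
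$$\tau=\operatorname{sign}(Ju),\qquad \ell(z)=\sum_i\tau_i\operatorname{sign}(\lambda_i)\,|z_i-b_i|.$$
For almost every $q$ near $p$, the gradient of $\ell\circ\mathcal F$ is $J_{\mathcal F}(q)^{\mathsf T}s$ with $s\in\{\pm1\}^N\setminus\{\tau\}$. By [6, Theorem 2.5.1], every $v\in\partial_C(\ell\circ\mathcal F)(p)$ satisfies $v^{\mathsf T}u<\tau^{\mathsf T}Ju$. But $\tau\in\partial_C\ell(b)=[-1,1]^N$. ∎

**Lemma 3.3.** *Let $\mathcal H$ be constant on a smooth manifold $\mathbb M\ni p$ of codimension $\gamma\ge1$, and let $J=J_{\mathcal H}(p)$ have rank at least $\gamma$. Then $\mathcal H$ is blocked at $p$ by every nonzero $\lambda\in\ker J^{\mathsf T}$. If $N>\gamma$, then for almost every $\mathcal A$ the chain rule of $\mathcal A\circ\mathcal H$ fails at $p$ for an elementary loss.*

*Proof.* The kernel of $J$ contains the tangent space of $\mathbb M$, so the two are equal. Write $q=q_0+v$, where $q_0$ is the point of $\mathbb M$ nearest to $q$. As $q\to p$,
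$$\mathcal H(q)-\mathcal H(p)=\mathcal H(q)-\mathcal H(q_0)=Jv+o(\|v\|),$$
and $\|Jv\|$ is at least a fixed positive multiple of $\|v\|$. This proves the first claim.

If $N>\gamma$, then for almost every $\mathcal A$ the matrix $\mathcal AJ$ has rank $\gamma$, has no zero row, and has no $e_i$ in its range. Some $\lambda\in\ker(\mathcal AJ)^{\mathsf T}$ therefore has no zero entry. Apply the first claim to $\mathcal A\circ\mathcal H$, and then Lemma 3.2. ∎

### 3.2 Sample capacity of matrix factorization

A generic choice of $\mathcal A$ controls the singularities of one fiber of $\mathcal A\circ\mathcal H$, but we must control all fibers at once. The next notion transfers information from the zero fiber to the others.

**Definition 3.4.** A *slice* of $\mathcal H$ is an affine subspace $w+\mathbb T$ with two properties:

1. The map $\eta\mapsto\mathcal H(w+\eta)$ is linear on $\mathbb T$.
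2. For each $t\neq0$ there is an invertible linear map $\Gamma_t$ of the parameter space such that $\mathcal H\circ\Gamma_t=t\mathcal H$ and $\Gamma_t(w+\eta)=w+t\eta$ for all $\eta\in\mathbb T$.

The *rank* of the slice is $\dim\mathcal H(w+\mathbb T)$.

**Lemma 3.5.** *For almost every $\mathcal A$, the mapping $\mathcal F=\mathcal A\circ\mathcal H$ is locally surjective at every point of every slice of rank at least $N$.*

*Proof.* The map $(q,\mathcal A)\mapsto\mathcal A\mathcal H(q)$ is a submersion wherever $\mathcal H(q)\ne0$. By the parametric transversality theorem, almost every $\mathcal A$ satisfies
$$\mathcal H(q)\ne0,\ \ \mathcal F(q)=0\quad\Longrightarrow\quad q\text{ is regular for }\mathcal F.\tag{2}$$
Fix such an $\mathcal A$, and let $p=w+\xi$ lie on a slice of rank at least $N$. If $\mathcal A$ maps $\mathcal H(w+\mathbb T)$ onto $\mathbb R^N$, then $p$ is regular.

Otherwise $\mathcal A$ is not injective on $\mathcal H(w+\mathbb T)$. So some $\zeta\in\mathbb T$ satisfies $\mathcal H(w+\zeta)\ne0$ and $\mathcal F(w+\zeta)=0$. By (2) the point $w+\zeta$ is regular, and hence so is $w+\zeta+\xi/t$ for large $t$. Applying $\Gamma_t$ shows that $p+t\zeta$ is regular for large $t$.

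The minors of the Jacobian along this line are polynomials in $t$. Thus $p+t\zeta$ is regular for all but finitely many $t$. The line lies in the fiber of $p$ under $\mathcal F$, so $(\ast)$ applies. ∎

Define
$$\gamma=\min\Big\{\sum_{j=1}^k(a_{j-1}-a_j)(d_j-a_j)\ :\ d_0=a_0\ge a_1\ge\dots\ge a_k=0,\ \ a_j\le d_j,\ \ a_j\in\mathbb Z\Big\}.\tag{3}$$
This is the codimension of $\mathcal H_{\rm MF}^{-1}(0)$. Indeed, partition that set by the ranks $a_j$ of $W_j\cdots W_1$. Given the earlier factors, $W_j$ must have rank $a_j$ on a space of dimension $a_{j-1}$. This condition has codimension $(a_{j-1}-a_j)(d_j-a_j)$.

**Theorem 3.6.** *The sample capacity of $\mathcal H_{\rm MF}$ is $\gamma$. More precisely, for almost every $\mathcal A$:*

1. *if $N\le\gamma$, then $\mathcal A\circ\mathcal H_{\rm MF}$ is locally surjective everywhere;*
2. *if $N>\gamma$, then its chain rule fails somewhere for an elementary loss.*

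*Proof.* We claim that the points lying on slices of rank at least $\gamma$ are dense in every fiber of $\mathcal H_{\rm MF}$.

*Choice of the point.* For $j<k$, let $E_j$ be the range of $W_j\cdots W_1$, with $E_0=\mathbb R^{d_0}$. Put $E_k=\{0\}$ and $a_j=\dim E_j$. In the intersection of a fiber with an open ball, choose a point that maximizes $\sum_ja_j$. Then for $1\le j<k$,
$$a_j<a_{j-1}\quad\Longrightarrow\quad\ker(W_k\cdots W_{j+1})\subseteq E_j.\tag{4}$$
If not, take $v$ in this kernel but outside $E_j$, and take $0\ne u\in E_{j-1}\cap\ker W_j$. Replacing $W_j$ by $W_j+\varepsilon vu^{\mathsf T}$ preserves the product and replaces $E_j$ by $E_j+\mathbb Rv$. For small $\varepsilon\neq0$ no other rank drops, which contradicts maximality.

*Construction of the slice.* We choose complements $\mathbb R^{d_j}=E_j\oplus R_j$ with $W_jR_{j-1}\subseteq R_j$, working backwards. Take $R_k=\mathbb R^{d_k}$ and any complement $R_{k-1}$. For $j<k$, the equality $W_jE_{j-1}=E_j$ gives $E_{j-1}+W_j^{-1}(R_j)=\mathbb R^{d_{j-1}}$. So $R_{j-1}$ can be chosen inside $W_j^{-1}(R_j)$.

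Let $w$ be our point with $W_k$ changed to zero on $E_{k-1}$ and left unchanged on $R_{k-1}$. Let $\mathbb T$ consist of the tuples $(\eta_j)$ in which $\eta_j$ vanishes on $R_{j-1}$ and has range in $R_j$. Our point lies in $w+\mathbb T$. Multiplying block triangular matrices gives
$$\mathcal H_{\rm MF}(w+\eta)=\sum_{j=1}^kW_k\cdots W_{j+1}\,\eta_j\,W_{j-1}\cdots W_1,\tag{5}$$
which is linear in $\eta$. Let $g_j$ act as $1$ on $E_j$ and as $t$ on $R_j$. Then $\Gamma_t:(V_j)\mapsto(g_jV_jg_{j-1}^{-1})$ satisfies Definition 3.4.

*Rank of the slice.* Write $\mathbb R^{d_0}=C_1\oplus\dots\oplus C_k$, where $C_1\oplus\dots\oplus C_j=\ker(W_j\cdots W_1)$ for $j<k$. Then $\dim C_j=a_{j-1}-a_j$. Put $B_j=W_k\cdots W_{j+1}R_j$.

The $j$-th term of (5) can be any linear map into $B_j$ that vanishes on $C_1\oplus\dots\oplus C_{j-1}$. Hence the image of the slice contains $\bigoplus_j\operatorname{Hom}(C_j,B_j)$. Whenever $C_j\ne\{0\}$ we have $\dim B_j=d_j-a_j$, by (4) for $j<k$ and trivially for $j=k$. The rank is therefore at least $\gamma$, which proves the claim.

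Part 1 now follows from Lemma 3.5 and $(\ast)$. For part 2, some nonempty relatively open subset of $\mathcal H_{\rm MF}^{-1}(0)$ is a manifold of codimension $\gamma$. By the claim, it contains a point at which the Jacobian has rank at least $\gamma$. Apply Lemma 3.3. ∎

For an $m\times n$ product of two factors with latent dimension $d$, formula (3) becomes
$$\gamma=\begin{cases}d\min\{m,n\},&d\le|m-n|,\\ mn-\lfloor(m+n-d)^2/4\rfloor,&|m-n|\le d\le m+n,\\ mn,&d\ge m+n.\end{cases}$$
For $k$ square factors of size $n$, with $k$ dividing $n$, it gives $\gamma=\frac{n^2}{2}(1+\frac1k)$. So depth lowers the capacity, even though the set of representable matrices stays the same.

The closest earlier results concern the fully observed product. Behrends [3] characterized where a product of two matrices is locally surjective. His criterion yields the threshold $d\ge m+n-1$, which is the case $k=2$, $N=mn$ above. Openness relative to the set of low-rank matrices is treated in [10, 11]. Pepin Lehalleur and Rimányi [12] computed $\gamma$ in closed form, and the splitting $E_j\oplus R_j$ is standard in the quiver theory they use. Our contribution is to identify $\gamma$ as the exact number of generic measurements for which local surjectivity holds everywhere.

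By Fact 2.1, no convex loss has a spurious local minimizer when $N\le\gamma$ and $\mathcal A$ is generic. Under full observation, nonsmooth convex losses can have them [9].

### 3.3 Sample capacity of factorization machine

An FM has $dn$ parameters, so Theorem 3.6 suggests a capacity of order $dn$. In fact the capacity stops growing with $n$.

**Theorem 3.7.** *Let $n>d$.*

1. *If $N\le\binom{d+1}{2}+d-\lfloor\frac{d}{n-d}\rfloor$, then for almost every $X$ the mapping $\mathcal F_X$ is locally surjective everywhere.*
2. *If $n\ge2d+2$ and $N\ge\binom{d+2}{2}$, then for all $X$ in a nonempty open set the chain rule of $\mathcal F_X$ fails somewhere for an elementary loss.*

*In particular, the sample capacity is $\binom{d+2}{2}-1$ whenever $n\ge2d+2$.*

The measurement matrices $\operatorname{off}(x_ix_i^{\mathsf T})$ are highly structured, so we first prove a transversality lemma for them. For $\lambda\in\mathbb R^N$, put
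$$\Lambda=\operatorname{diag}(\lambda),\qquad L=\operatorname{off}(X\Lambda X^{\mathsf T}),\qquad K=\ker L,\qquad Z=\{j:Le_j=0\}.$$
Then $2\lambda^{\mathsf T}\mathcal A_X(S)=\langle L,S\rangle$ for symmetric $S$. Define
$$\mathbb S=\operatorname{Sym}(K)+\operatorname{span}\{e_jv^{\mathsf T}+ve_j^{\mathsf T}:j\in Z,\ v\in\mathbb R^n\}.$$

**Lemma 3.8.** *For almost every $X$ and all $\lambda\ne0$, the kernel of $\mathcal A_X$ on $\mathbb S$ consists exactly of the diagonal matrices supported on $Z$.*

*Proof.* Partition the space of pairs $(X,\lambda)$ into finitely many smooth manifolds on which $\operatorname{rank}L$ and $Z$ are constant. By Sard's theorem, almost every $X$ is a regular value of the projection $(X,\lambda)\mapsto X$ on each of them. We may also assume that all minors of $X$ and of its entrywise square are nonzero.

The stated diagonal matrices clearly lie in the kernel. Conversely, let $S\in\mathbb S$ satisfy $\mathcal A_X(S)=0$. Write $S=S'+E$ with $S'=\operatorname{off}(S)$.

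Every direction $\dot X$ lifts to a tangent vector $(\dot X,\dot\lambda)$ of the manifold containing $(X,\lambda)$. Since the rank and $Z$ are constant there, $u^{\mathsf T}\dot Lv=0$ for $u,v\in K$, and $\dot Le_j=0$ for $j\in Z$. Hence
$$0=\langle\dot L,S\rangle=2\langle\dot X,S'X\Lambda\rangle+2\dot\lambda^{\mathsf T}\mathcal A_X(S).$$
As $\dot X$ is arbitrary, $S'X\Lambda=0$.

We show that $S'=0$. Let $t$ be the number of nonzero entries of $\lambda$. The case $t\ge n$ is immediate, so assume $t<n$. Put $M=X\Lambda X^{\mathsf T}$ and let $D=M-L$ be its diagonal part. Then $\operatorname{rank}M=t$ and $MS'=0$. The assumption on minors gives three facts:

- (a) A nonzero vector in $\ker M$ has more than $t$ nonzero entries.
- (b) A nonzero vector in the range of $M$ has fewer than $t$ zero entries.
- (c) The set $O=\{j:D_{jj}=0\}$ has fewer than $t$ elements.

The graph of nonzero off-diagonal entries of $M$ is connected. Otherwise $M$ splits into two diagonal blocks. One of them is singular and so has size greater than $t$ by (a). By (b), the columns through the other block vanish. Then some $e_j$ lies in $\ker M$, contradicting (a).

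It follows that $Z=\varnothing$, so $LS=0$. This means
$$DS=MS=ME.\tag{6}$$
Thus $MED=DSD$ is symmetric, and the diagonal matrix $ED$ commutes with $M$. By connectedness, $ED=\alpha I$ for some scalar $\alpha$.

If $\alpha\ne0$, then $D$ and $E$ are invertible, and (6) gives $MD^{-1}M=M$. So $D^{-1}M$ is idempotent with trace $n$ and rank $t<n$, which is impossible.

Hence $\alpha=0$, and $E$ is supported on $O$. For $j\notin O$, (6) gives $DS'e_j=0$. So $S'e_j\in\ker M$ is supported on $O$, and it vanishes by (a) and (c). By symmetry the remaining columns of $S'$ are supported on $O$, and they vanish too.

We have shown that $S$ is diagonal. Every element of $\mathbb S$ satisfies $LSe_j=0$ for $j\notin Z$. Therefore $S_{jj}=0$ for such $j$. ∎

*Proof of Theorem 3.7, part 1.* Put $s=\lfloor d/(n-d)\rfloor$. The bound on $N$ implies $N\le\binom n2$. So we may assume that the matrices $\operatorname{off}(x_ix_i^{\mathsf T})$ are linearly independent and that the conclusion of Lemma 3.8 holds.

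Suppose $\operatorname{rank}P<d$. Choose a unit vector $v$ orthogonal to the columns of $P$, and some $e_j$ outside its row space. Replacing $P$ by $P+\varepsilon ve_j^{\mathsf T}$ raises the rank and changes only the diagonal of $P^{\mathsf T}P$. By $(\ast)$, it suffices to treat $\operatorname{rank}P=d$.

Let $J=J_{\mathcal F_X}(P)$ have rank $N-m$ with $m\ge1$, and let $0\ne\lambda\in\ker J^{\mathsf T}$. Then $L\ne0$ and $PL=0$, so $\kappa=\dim K$ satisfies $d\le\kappa<n$. We have
$$\dim\mathbb S=\binom{\kappa+1}{2}+|Z|(n-\kappa),\qquad \mathcal A_X(\mathbb S)\subseteq\lambda^\perp.$$
Lemma 3.8 therefore yields
$$\binom{\kappa+1}{2}+|Z|(n-\kappa-1)\le N-1\le\binom{d+1}{2}+d-s-1.$$
This forces $\kappa=d$, so $K$ is the row space of $P$. It also forces $|Z|\le s$, because $(s+1)(n-d)\ge d+1$ implies $(s+1)(n-d-1)\ge d-s$.

By Lemma 3.8 again, the subspace
$$\mathbb U=\{J(BP):B\in\mathbb R^{d\times d}\}=\mathcal A_X(\operatorname{Sym}(K))$$
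has dimension $\binom{d+1}{2}-|Z|\ge N-d$. Its codimension in the range of $J$ is thus at most $d-m$.

Since $L$ is nonzero and has trace zero, some $y$ satisfies $y^{\mathsf T}Ly<0$. The vectors $v\in\mathbb R^d$ with $J(vy^{\mathsf T})\in\mathbb U$ form a space of dimension at least $m$. On this space choose $B_v$, linearly in $v$, so that $\Delta_v=vy^{\mathsf T}+B_vP$ lies in $\ker J$. The Hessian of $\lambda^{\mathsf T}\mathcal F_X$ in this direction is
$$\operatorname{tr}(\Delta_vL\Delta_v^{\mathsf T})=\|v\|^2\,y^{\mathsf T}Ly,$$
which is negative for $v\ne0$. Fact 2.2 completes the proof. ∎

For part 2 we extend Example 3.1 to every $d$, and show that it survives perturbation of the data.

*Proof of Theorem 3.7, part 2.* A loss may ignore samples, so let $N=\binom{d+2}{2}$.

*The dataset.* Let the rows of $V\in\mathbb R^{d\times(d+1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Put $P_0=2^{-1/2}(V,-V,0)\in\mathbb R^{d\times n}$, with columns $p_j$. Then $P_0P_0^{\mathsf T}=I$ and $\delta_j:=\|p_j\|^2<\frac12$.

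Put $c_j=\sqrt{1-\delta_j}$. The nonzero columns come in opposite pairs, so $\sum_jc_j\psi(p_j)=0$ for every odd function $\psi$. In particular $P_0c=0$.

Let $\Sigma$ be the $(d+1)$-dimensional space spanned by $c$ and the rows of $P_0$. Choose $x_1,\dots,x_N\in\Sigma$ such that the $x_ix_i^{\mathsf T}$ form a basis of $\operatorname{Sym}(\Sigma)$. After applying a linear automorphism of $\Sigma$, we may assume
$$\sum_ix_ix_i^{\mathsf T}=cc^{\mathsf T}+P_0^{\mathsf T}P_0.$$
This matrix has unit diagonal. Call the dataset $X_0$. With $G=P^{\mathsf T}P$, the mapping $\mathcal F_{X_0}$ is an invertible linear transform of $(g_0,g_1,g_2)$, where
$$g_0=2\cdot\mathbf 1^{\mathsf T}\mathcal F_{X_0}=\langle cc^{\mathsf T}+P_0^{\mathsf T}P_0-I,\,G\rangle,\qquad g_1=P_0\operatorname{off}(G)c,\qquad g_2=P_0\operatorname{off}(G)P_0^{\mathsf T}.$$

*The local computation.* By the polar decomposition of $PP_0^{\mathsf T}$, every $P$ near $P_0$ is an orthogonal matrix times
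$$(I+B)P_0+Y,\qquad B=B^{\mathsf T},\quad YP_0^{\mathsf T}=0,$$
where $u=(B,Y)$ depends continuously on $P$. The orthogonal factor does not affect $\mathcal F_X$. Write $\Phi_X(u)$ for $\mathcal F_X$ in these coordinates, and $y_j$ for the columns of $Y$. We have exactly
$$g_0=\|Yc\|^2-\|Y\|_{\rm F}^2.$$
The differentials of $g_1$ and $g_2$ at $u=0$ are
$$\dot g_1=Yc-2\sum_jc_j(p_j^{\mathsf T}y_j)p_j,\qquad \dot g_2=2B-2\sum_j(p_j^{\mathsf T}Bp_j+p_j^{\mathsf T}y_j)\,p_jp_j^{\mathsf T}.$$
The terms of $\dot g_1$ that contain $B$ are odd in $p_j$ and have cancelled.

The spectral norm of $\sum_j(p_j^{\mathsf T}Bp_j)p_jp_j^{\mathsf T}$ is at most $\frac12\|B\|$. So for fixed $Y$, the map $B\mapsto\dot g_2$ is bijective. For $Y=vc^{\mathsf T}$ we get $\dot g_1=\sum_jc_j^2(I-2p_jp_j^{\mathsf T})v$, and this matrix is positive definite. Hence $(\dot g_1,\dot g_2)$ is onto.

A nonzero element of its kernel has $Y\ne0$ and $Yc=P_0\omega$, where $\omega_j=2c_jp_j^{\mathsf T}y_j$. Therefore
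$$g_0\le\|\omega\|^2-\|Y\|_{\rm F}^2\le\sum_j\big(4\delta_j(1-\delta_j)-1\big)\|y_j\|^2<0.$$
Thus $J=J_{\Phi_{X_0}}(0)$ satisfies $\ker J^{\mathsf T}=\mathbb R\mathbf 1$, and the Hessian $Q$ of $\mathbf 1^{\mathsf T}\Phi_{X_0}$ is negative definite on $\ker J$. In particular, no row of $J$ is zero, and $J^{\mathsf T}J-\varepsilon Q\succ0$ for some $\varepsilon>0$.

*Perturbation.* Consider the following equations in $(u,\lambda)$:
$$\nabla(\lambda^{\mathsf T}\Phi_X)(u)=0,\qquad\lambda_N=1,\qquad\Phi_X(u)_i=\Phi_{X_0}(0)_i\quad(i<N).$$
For $X=X_0$ they have the solution $(0,\mathbf 1)$. Their Jacobian there is nonsingular, because the first $N-1$ rows of $J$ are independent and $Q$ is definite on their common kernel. So for all $X$ near $X_0$ they have a solution $(u_X,\lambda)$ near $(0,\mathbf 1)$.

Put $b=\Phi_X(u_X)$. The function $\frac12\|\Phi_X-b-\varepsilon\lambda\|^2$ has zero gradient at $u_X$, and its Hessian there is close to $J^{\mathsf T}J-\varepsilon Q$. Hence the corresponding point $P_X$ is a local minimizer of
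$$P\mapsto\|\mathcal F_X(P)-b-\varepsilon\lambda\|^2.\tag{7}$$
Expanding the square gives $2\varepsilon\lambda^{\mathsf T}(\mathcal F_X(P)-b)\le\|\mathcal F_X(P)-b\|^2$ near $P_X$. So $\mathcal F_X$ is blocked at $P_X$ by $\lambda$, and Lemma 3.2 applies. ∎

The same threshold governs the training landscape.

**Corollary 3.9.** *Let $n\ge2d+2$.*

1. *If $N<\binom{d+2}{2}$, then for almost every $X$ and every convex $\ell$, all local minimizers of $\ell\circ\mathcal F_X$ are global.*
2. *If $\binom{d+2}{2}\le N\le dn-\binom{d+1}{2}$, then each $X$ in some nonempty open set admits labels for which the squared loss has both a zero and a local minimum of positive value.*

*Proof.* Part 1 follows from Theorem 3.7 and Fact 2.1.

For part 2, take the local minimizer of (7), and label any further samples by their predictions at $P_X$. It remains to show that $\mathcal F_X$ is onto for an open dense set of $X$. At $P=(I_d,0)$ we have $\mathcal F_X(P)=0$. The range of the Jacobian there is spanned by the evaluations, on the samples, of the products of features $j<l$ with $j\le d$. There are $dn-\binom{d+1}{2}\ge N$ such monomials, so this point is regular for an open dense set of $X$. Homogeneity then makes $\mathcal F_X$ onto. ∎

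For $d=n-1$, Theorem 3.7 allows $N=\binom n2$. So the fully observed FM is then locally surjective everywhere. This improves the bound $2n-1$ of [7, Theorem 3.12] and meets the lower bound of [7, Corollary 3.16].

The closest precedent for Theorem 3.7 is the work of Waldspurger and Waters [16], which sharpens [5]. They consider the rank-$d$ Burer–Monteiro factorization of a semidefinite program with $m$ constraints. They show that its second-order critical points are optimal for almost every cost matrix when $\binom{d+1}{2}+d>m$, and that this is essentially tight. With $N=m+1$ this is our count, and we owe to them the idea of combining Sard's theorem with a second-order estimate.

Their theorem requires a compact feasible set, a constraint qualification, and a cost that is generic among all symmetric matrices. None of these is available for an FM. Lemma 3.8 and the explicit dataset above take their place.

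### 3.4 Tensor generalizations

We work in a setting that also covers neural models. Let $\phi$ be a vector-valued function on $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_k}$ that is affine in each block, and let
$$\mathcal H(p_1,\dots,p_d)=\sum_{r=1}^d\phi(p_r).\tag{8}$$
Let $T_i(q)$ be the range of the derivative of $\phi$ at $q$ with respect to block $i$. It does not depend on block $i$ of $q$. A *selection* $\sigma:[d]\to[k]$ picks one block in each term, and we put $S_\sigma(p)=\sum_rT_{\sigma(r)}(p_r)$.

**Lemma 3.10.** *Let $a\ge1$ be an integer. Every fiber of (8) has a dense set of points $p$, each admitting a selection $\sigma$ for which one of the following holds.*

1. *$\dim S_\sigma(p)\ge ad$.*
2. *There are an index $r$, a product $U$ of open balls, and a set $C$ with $p_r\in C\subseteq U$ and $\phi(C)\subseteq\phi(p_r)+S_\sigma(p)$. Moreover, for every $q\in C$ and $i\in[k]$, block $i$ has a subspace $D$ of codimension less than $a$ with $(q+D)\cap U\subseteq C$.*

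*Proof.* Maximize $\dim S_\sigma(p)$ over all selections and all $p$ in the intersection of the fiber with an open ball. Write
$$S=S_\sigma(p),\qquad S_r=\sum_{r'\ne r}T_{\sigma(r')}(p_{r'}).$$
If $\dim S-\dim S_r\ge a$ for every $r$, then each summand adds at least $a$ dimensions to the preceding ones. This gives case 1.

Otherwise fix $r$ with $\dim S-\dim S_r<a$. For a small product $U$ of balls about $p_r$, set
$$C=\{q\in U:\phi(q)-\phi(p_r)\in S_r\}.$$
Suppose we replace $p_r$ by some $q\in C$. The value of $\mathcal H$ can then be restored by small changes to the selected blocks of the other terms, since $\mathcal H$ is jointly affine in these blocks. These changes leave $S_r$ as it is.

Maximality now gives $\dim(S_r+T_i(q))\le\dim S$ for every $i$. So the directions in block $i$ that change $\phi(q)$ by an element of $S_r$ form a subspace $D$ of codimension less than $a$. ∎

**Lemma 3.11.** *Let $1\le a\le\min_in_i$. In every fiber of $\mathcal H_{\rm CP}$, the points lying on slices of rank at least $\min\{ad,\prod_i(n_i-a+1)\}$ are dense.*

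*Proof.* Take $(p,\sigma)$ from Lemma 3.10. Varying the selected blocks gives a slice of rank $\dim S_\sigma(p)$, where $\Gamma_t$ scales those blocks. This settles case 1.

In case 2 we have $\phi(C)\subseteq S_\sigma(p)$, because $\phi(p_r)\in T_{\sigma(r)}(p_r)$. For $q\in C$, let $V_j(q)$ be the span of the tensors $q'_1\otimes\dots\otimes q'_j$, taken over all $q'\in C$ that agree with $q$ after block $j$. Put $V_0(q)=\mathbb R$.

There are $n_j-a+1$ points $q^{(l)}\in C$ that differ from $q$ only in block $j$ and whose $j$-th blocks are linearly independent. Hence
$$V_j(q)\supseteq\bigoplus_lV_{j-1}(q^{(l)})\otimes q^{(l)}_j.$$
Induction on $j$ gives $\dim\operatorname{span}\phi(C)\ge\prod_i(n_i-a+1)$. ∎

**Theorem 3.12.** *Let $n_1\le\dots\le n_k$ and $d\le n_2\cdots n_k$. The sample capacity $N_{\rm CP}$ of $\mathcal H_{\rm CP}$ satisfies*
$$d\big(n_1-(n_1d)^{1/k}\big)\le N_{\rm CP}\le n_1d.$$
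*It equals $n_1d$ whenever $n_1d\le\prod_i(n_i-n_1+1)$.*

*Proof.* Lemmas 3.5 and 3.11, with $(\ast)$, give $N_{\rm CP}\ge\min\{ad,\prod_i(n_i-a+1)\}$ for every $a\in[n_1]$. Take $a=n_1+1-\lceil(n_1d)^{1/k}\rceil$ for the lower bound, which is trivial if $a<1$. Take $a=n_1$ for the last assertion.

For the upper bound, $\mathcal H_{\rm CP}$ vanishes on the subspace where all $p_{r,1}=0$, which has codimension $n_1d$. The Jacobian has rank $n_1d$ at any point of this subspace where the tensors $p_{r,2}\otimes\dots\otimes p_{r,k}$ are independent. Apply Lemma 3.3. ∎

### 3.5 Neural extensions

Lemma 3.10 also gives a guarantee that needs no genericity. It does not depend on the order or the size of the model.

**Theorem 3.13.** *Suppose that $\phi$ in (8) has $N$ components, linearly independent modulo constants. If $d\ge N$, then $\mathcal H$ is locally surjective everywhere. The bound cannot be lowered in general.*

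*Proof.* Apply Lemma 3.10 with $a=1$. In case 1, $S_\sigma(p)=\mathbb R^N$. In case 2, changing one block at a time shows that $C=U$, and independence again gives $S_\sigma(p)=\mathbb R^N$. So regular points are dense in every fiber, and $(\ast)$ applies.

For sharpness, consider the generalized MF on a set $\mathbb D$ of $N$ observed entries:
$$(h,P,Q)\mapsto\Big(\sum_{r=1}^dh_rP_{ri}Q_{rj}\Big)_{(i,j)\in\mathbb D}.$$
It vanishes on $\{h=0\}$, which has codimension $d$. If $d<N$, choose $P$ and $Q$ so that the $d$ vectors $(P_{ri}Q_{rj})_{(i,j)\in\mathbb D}$ are distinct standard basis vectors. The Jacobian at $(0,P,Q)$ then has rank $d$. By Lemma 3.3, the mapping is blocked there. ∎

**Corollary 3.14.** *Consider the neural FM with $h$ hidden units and pre-activations*
$$\sum_{j<l}X_{ji}X_{li}\sum_{r=1}^dH_{rs}P_{rj}P_{rl},\qquad(i,s)\in[N]\times[h].$$
*If the matrices $\operatorname{off}(x_ix_i^{\mathsf T})$ are linearly independent and $d\ge hN$, then the pre-activations are a locally surjective function of $(P,H)$ everywhere.*

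*Proof.* The mapping has the form (8), with scalar blocks and $hN$ independent components. ∎

This supplies the hypothesis under which [7, Corollary 3.22] computes the Clarke subdifferential of the training objective. It was left open in [7, Section 3.5.4].

For quadratic models, the count $d\ge N$ parallels Beck's theorem on exact semidefinite relaxations [2]. Moving along a linear dependence among the terms is a familiar device [8]. Lemma 3.10 adds the freedom to move a different block in each term.

**Remark 3.15.** The proof of Theorem 3.13 shows that the generalized MF is locally surjective everywhere exactly when $d\ge|\mathbb D|$. In particular, [7, Proposition 3.18] fails for a fully observed $4\times4$ matrix with $d=12$. Its proof perturbs the weight vector to have full support, and this perturbation leaves the fiber.

## 4 Concluding remarks

The chain rule for a factorization model does not require a latent dimension comparable to the problem size. For generic data, an MF needs $d\approx N/n$ when $N\ll n^2$, and an FM with many features needs $d\approx\sqrt{2N}$. Restricting to piecewise linear per-sample losses lowers neither requirement.

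Several questions remain open. We have not determined the FM capacity for $d+2\le n\le2d+1$, or the exact CP capacity for balanced formats. Above its capacity, an FM fails on an open set of datasets, but we have no estimate of the probability of that set under, say, Gaussian data. Finally, the proof of Theorem 3.6 uses unstructured measurements, and we do not know whether rank-one measurements give the same capacity.
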